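# Power Control Decides Which Saddle Points Trap Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (OTA-FL), the precoder makes the effective channel noise depend on the current model. We ask which stationary points can be limits of the resulting iteration, for the proximal scheme RoCo-FL of Shaban, Shah and Prasad. We prove that isotropic channel noise can stabilize one unstable direction, but never two. Under any adaptive power control, the noiseless update has at most one expanding eigenvalue at a limit, and this eigenvalue is at most $r_*\approx1.278$. Both bounds are sharp at high signal-to-noise ratio (SNR). The unmodified RoCo-FL precoder can itself create a trap. For every SNR, proximal weight and heterogeneity level $H>0$, we construct a problem without spurious local minima on which it converges to a strict saddle almost surely, from every initial model. When $H=0$, a sufficiently large SNR and proximal weight exclude all strict saddles.

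## I. Introduction

OTA-FL aggregates client updates through the superposition of analog signals on a shared uplink. To limit the effect of receiver noise, COTAF [2] amplifies the updates as they shrink. RoCo-FL [1] combines such a precoder with the proximal local problems of FedProx [3]. Its analysis bounds the average squared gradient under $(B,H)$-local gradient dissimilarity (LGD).

A gradient bound does not distinguish minima from saddles. Channel noise is usually expected to help here, and AirPCA [4] deliberately lowers the transmit power near saddles in order to escape them. With a precoder, however, the noise level follows the iterates, and it vanishes where all clients are stationary. This raises the question studied here: *can the feedback through the precoder make a saddle attracting, and if so, which saddles?*

Noiseless first-order methods avoid strict saddles from almost every initial point [5], [6]. For noisy methods, Pemantle [7] and Raimond and Tarrès [8] prove avoidance when the noise is comparable to a prescribed scale. The analysis of AirPCA likewise keeps the noise variance between two positive constants. Approximate second-order guarantees for federated averaging appear in [9], and Qiu et al. [10] recently relaxed the excitation condition by a pathwise argument. We show that a general avoidance theorem is false for adaptive power control, and we determine what remains true.

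Stabilization by multiplicative noise is classical [11]. The closest work in learning is that of Ziyin et al. [12], who show that minibatch noise can make a saddle attracting. Their criterion is explicit for rank-one dynamics, and in general it is the sign of a Lyapunov exponent of the linearization. Minibatch noise can act on each coordinate separately, so it can stabilize any number of directions. Channel noise has one intensity shared by all coordinates, which leads to a different answer.

### A. Contributions

- **A sharp classification for arbitrary power control.** Apart from boundary cases, Theorem 1 identifies the points that some power policy can make attracting at high SNR. Its avoidance part allows any adaptive noise level and covers degenerate and non-isolated saddles.
- **A global trap for RoCo-FL.** Theorem 2 gives almost sure convergence to a strict saddle at any fixed SNR, with full participation and exact local solutions.
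- **Second-order guarantees.** Theorem 3 bounds the negative curvature at any limit of RoCo-FL and excludes it when $H=0$.

Section II gives the model. Sections III and IV state the results, and Section V concludes. Proofs are in the Appendix and use none of the convergence theorems of [1].

## II. Problem Statement

There are $K$ equally weighted clients with objectives $f_k:\mathbb R^d\to\mathbb R$, where $d\ge2$, and $F=\frac1K\sum_kf_k$. A *strict saddle* is a stationary point of $F$ at which the Hessian has a negative eigenvalue. The first assumption below holds throughout. The second is used only where stated.

**Assumption 1.** Each $f_k$ is $C^2$ with $\|\nabla^2f_k\|\le L$, and the proximal weight satisfies $\lambda>L$.

**Assumption 2** ($(B,H)$-LGD). For some $B\ge1$ and $H\ge0$, $\frac1K\sum_k\|\nabla f_k\|^2\le B^2\|\nabla F\|^2+H^2$ on $\mathbb R^d$.

All clients participate and solve their local problems exactly. Their updates are

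$$u_k(\theta)=\arg\min_z\Big\{f_k(z)+\frac\lambda2\|z-\theta\|^2\Big\}-\theta,\qquad\text{so that}\qquad\lambda u_k=-\nabla f_k(\theta+u_k).\tag{1}$$

Put $U=K^{-1/2}(u_1,\dots,u_K)$ and $\Pi(v_1,\dots,v_K)=K^{-1/2}\sum_kv_k$, so $\|\Pi\|=1$. The noiseless update is $G(\theta)=\theta+\Pi U(\theta)$. By (1), $U$ is $C^1$ and $\ell$-Lipschitz, where $\ell=L/(\lambda-L)$. Its zero set $\mathcal C$ consists of the points that are stationary for every client.

### A. Power Control

Client $k$ transmits $\sqrt{p_t}\,u_k(\theta_t)$ over a Gaussian channel with noise variance $\sigma^2$ per coordinate. The decoder of [1] gives

$$\theta_{t+1}=G(\theta_t)+s_t\xi_t,\qquad s_t=\frac{\sigma}{K\sqrt{p_t}},\tag{2}$$

where $\xi_t\sim\mathcal N(0,I_d)$ is independent of the past $\mathcal F_t$. With SNR $\tau=P/(d\sigma^2)$, the client-averaged power constraint $p_t\|U(\theta_t)\|^2\le P$ becomes

$$s_t\ge\|U(\theta_t)\|/\sqrt\kappa,\qquad\kappa=dK^2\tau.\tag{3}$$

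A *policy* is any sequence of finite, $\mathcal F_t$-measurable $s_t$ satisfying (3). *RoCo-FL* is the policy with equality. We thus read the expectation in the precoder of [1] as conditional on the current model, consistent with Lemma 1 of that paper. The initial model $\theta_0\notin\mathcal C$ is deterministic.

**Lemma 1.** Under any policy, $\theta_t$ has a density for every $t\ge1$. Almost surely, if $\theta_t$ converges, its limit lies in $\mathcal C$.

### B. Local Expansion Rates

At $\theta^*\in\mathcal C$, let $A_k=\nabla^2f_k(\theta^*)$, $A=\nabla^2F(\theta^*)$ and $R_k=(I+A_k/\lambda)^{-1}$. The Jacobian of $G$ is $R=\frac1K\sum_kR_k$. Write $r_1\ge\dots\ge r_d>0$ for its eigenvalues, and $\nu_1\le\dots\le\nu_d$ for those of $A$. Operator convexity of the inverse gives $R\succeq(I+A/\lambda)^{-1}$, so

$$r_i\ge\lambda/(\lambda+\nu_i).\tag{4}$$

We call $\theta^*$ *attracting* if $\mathbb P(\theta_t\to\theta^*)\to1$ as $\theta_0\to\theta^*$.

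## III. Convergence Analysis: Arbitrary Power Control

For $Z\sim\mathcal N(0,1)$, define

$$\psi(s)=\mathbb E\log|1+sZ|,\qquad r_*=\exp\Big(-\min_{s\ge0}\psi(s)\Big)\approx1.278.$$

This constant is known from the stationarity region of scalar autoregressions with ARCH errors [13]. No proof below uses its numerical value.

**Theorem 1** (Classification of limits).

(a) For every SNR and every policy, almost surely, if $\theta_t$ converges, its limit satisfies $r_2\le1$ and $r_1\le r_*$.

(b) If $\theta^*\in\mathcal C$ satisfies $r_2<1$ and $r_1<r_*$, then for all sufficiently large $\tau$, some policy of the form $s_t=s(\theta_t)$ makes $\theta^*$ attracting.

The reason for the dichotomy is that $\log\|x\|$ is subharmonic in two or more dimensions. Isotropic noise therefore cannot lower the expected logarithmic distance to a subspace of codimension at least two. In codimension one it can, by at most $\log r_*$ per round.

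Combining the theorem with (4) and $R=I-A/\lambda+O(\lambda^{-2})$ gives a statement about Hessians.

**Corollary 1.** Under any policy, almost surely, the Hessian of $F$ at a limit has at most one negative eigenvalue. Conversely, let $\theta^*\in\mathcal C$ satisfy $\nu_1<0<\nu_2$. For every sufficiently large $\lambda$, it can be made attracting at high SNR. If all $A_k$ coincide, the threshold is exactly

$$\lambda=\frac{r_*}{r_*-1}\,|\nu_1|\approx4.60\,|\nu_1|.$$

**System-level implication.** The policy in (b) only reduces the transmit power. Lowering the power near a saddle can therefore prevent escape, and a stronger proximal term makes more saddles vulnerable. Part (a) holds even against a jammer that adds isotropic Gaussian noise of adaptively chosen power.

## IV. Convergence Analysis: The RoCo-FL Precoder

The policy in Theorem 1(b) is designed with knowledge of the saddle. The next result uses the standard precoder.

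**Theorem 2** (A global trap at every SNR). Fix $K\ge2$, $d\ge2$, $\lambda>L>0$ and any $\tau,H,\Delta>0$. There are real-analytic $f_k$ satisfying Assumption 1 and $(1,H)$-LGD such that:

1. $F$ is coercive and has exactly three stationary points: two global minimizers and a nondegenerate strict saddle at $0$.
2. $F(0)-\min F\ge\Delta$.
3. From every initial model, RoCo-FL converges to $0$ almost surely.

Without channel noise, the same iteration converges to $0$ only from a null set of initial models [5].

The scalar mechanism of [12] does not explain this example. For a scalar problem with $A<0$, the linearized noise level is $\varepsilon|\theta|$, where $\kappa\varepsilon^2=\frac1K\sum_k(R_k-1)^2$. The identity $R_k-1=(R_k-1)^2/R_k-A_k/\lambda$ gives $r_1-1\ge(1-L/\lambda)\kappa\varepsilon^2$. Noise lowers the growth exponent by only $O(\varepsilon^2)$, so expansion wins at high SNR. Our construction places the *stable* coordinates close to mean-square instability. Through the shared precoder, they amplify the noise in the unstable coordinate by an arbitrarily large factor.

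Such traps must be shallow at high SNR, and they depend on $H>0$.

**Theorem 3** (Second-order guarantees). There is an absolute constant $C$ such that the following hold almost surely for RoCo-FL.

(a) If $\lambda\ge2L$ and $\kappa\ge2$, any limit $\theta^*$ of the iterates satisfies

$$\nabla^2F(\theta^*)\succeq-\frac{CL^2}{\lambda K^2\tau}\log^2\Big(\frac{\kappa\lambda}L\Big)\,I.$$

(b) Under $(B,0)$-LGD with $\lambda\ge4BL$ and $K^2\tau\ge CB^2$, the iterates do not converge to a strict saddle. If, in addition, $F$ is coercive and its stationary points are nondegenerate, they converge to a local minimizer.

## V. Conclusions

Adaptive power control changes the set of points to which OTA-FL can converge. It can stabilize a single unstable direction, up to the expansion factor $r_*$. The RoCo-FL precoder can do this unaided at every SNR when $H>0$, whereas a high enough SNR and proximal weight rule it out when $H=0$.

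**Limitations and Future Directions.** We assume full participation and exact local solutions. Client dropouts add anisotropic noise, which Theorem 1(a) does not cover. The boundary cases $r_2=1$ and $r_1=r_*$ remain open. Theorem 2 is an asymptotic worst-case statement, and the time needed to leave a minimizer can be very long. We do not claim that the bounds in Theorem 3 are optimal.

## Appendix

We use Anderson's inequality: for a standard Gaussian vector $Z$ and a fixed $v$, the norm $\|v+Z\|$ stochastically dominates $\|Z\|$.

Call a point *repelling* if it is the center of a ball $\Omega$ such that, almost surely, $\theta_t\notin\Omega$ infinitely often. The interiors of countably many such balls cover all repelling points. Hence, almost surely, no repelling point is the limit of $\theta_t$. In local arguments we translate $\theta^*$ to $0$.

### A. Auxiliary Lemmas

*Proof of Lemma 1.* If $s_t>0$, then $\theta_{t+1}$ has a conditional density. If $s_t=0$, then $\theta_{t+1}=\theta_t$ by (3). Since $s_0>0$, the first claim follows by induction.

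If $\theta_t$ converges to a point outside $\mathcal C$, then eventually $s_t\ge c$ for some rational $c>0$. On $\{s_t\ge c\}$, the conditional probability that $\|\theta_{t+1}-\theta_t\|\ge c$ is at least $\mathbb P(\|\xi_0\|\ge1)$. By the conditional Borel–Cantelli lemma such steps occur infinitely often, which contradicts convergence. ∎

**Lemma 2.** (i) The minimum of $\psi$ is attained and negative, and $\psi(s)\ge-C_0\min(1,s^2)$ for an absolute constant $C_0$.

(ii) Let $Z\sim\mathcal N(0,I_j)$ and $\|e\|=1$. Put $c_1=\log r_*$, and $c_j=0$ for $j\ge2$. As $q\downarrow0$,

$$\Gamma_j(q):=\sup_{s\ge0}\mathbb E\|e+sZ\|^{-q}\le1+c_jq+O(q^2).$$

*Proof.* Let $Y_s=\log\|e+sZ\|$. The density of $1+s\langle e,Z\rangle$ on $[-\frac12,\frac12]$ is bounded uniformly in $s$. So $\mathbb E\exp(|Y_s|/2)$ is bounded on bounded ranges of $s$.

For $j=1$, this shows that $\psi$ is continuous. A Taylor expansion on $\{|sZ|\le\frac12\}$, with Cauchy–Schwarz on the complement, gives $\psi(s)=-s^2/2+O(s^3)$. Anderson's inequality gives $\psi(s)\ge\log s+\mathbb E\log|Z|$. This proves (i).

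For $j\ge2$, subharmonicity gives $\mathbb EY_s\ge0$. Thus $\mathbb EY_s\ge-c_j$ for every $j$. Let $q\le\frac14$. For $s\ge(\mathbb E\|Z\|^{-1/2})^2$, the inequalities of Anderson and Jensen give $\mathbb E\exp(-qY_s)\le1$. For smaller $s$, take expectations in

$$\exp(-qY)\le1-qY+Cq^2\exp(|Y|/2).\tag{5}$$

This proves (ii). ∎

**Lemma 3.** Let $0\in\mathcal C$, let $s_t=s(\theta_t)\le C\|\theta_t\|$, and let $V$ be comparable to $\|\theta\|^p$ for some $p>0$. Suppose that for some $n\ge1$, $\beta\in(0,1)$ and $\delta>0$, we have $\mathbb EV(\theta_n)\le\beta V(\theta_0)$ whenever $V(\theta_0)\le\delta$. Then $0$ is attracting.

*Proof.* Stop $\beta^{-j}V(\theta_{jn})$ at the first $j$ with $V(\theta_{jn})>\delta$. The result is a nonnegative supermartingale. So with probability at least $1-V(\theta_0)/\delta$ it is never stopped, and then $\theta_{jn}\to0$ geometrically. The intermediate iterates also tend to $0$, because $\|\theta_{t+1}\|\le C'(1+\|\xi_t\|)\|\theta_t\|$ and eventually $\|\xi_t\|\le t$. ∎

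### B. Proof of Theorem 1

**Part (a).** Let $0\in\mathcal C$ have $r_2>1$ or $r_1>r_*$. By Lemma 1, it suffices to show that $0$ is repelling.

Write $\theta=(x,y)$, where $x\in\mathbb R^j$ lies in the eigenspaces of $R$ with eigenvalue above $1$. Accordingly, $R=\operatorname{diag}(R_u,R_c)$ with $\|R_c\|\le1$. In both cases $r:=r_j>e^{c_j}$. Fix $r'\in(e^{c_j},r)$. By Lemma 2, we can choose $p>0$ and then $\epsilon\in(0,1)$ so that

$$\beta:=(r')^{-p}\,\Gamma_j(2p)^{1/2}(1-\epsilon^2)^{-d/2}<1.$$

*Step 1: an invariant graph.* This step is the standard graph transform [14]. Given $\delta>0$, choose a closed ball $\Omega$ about $0$ on which $G-R$ is $\delta$-Lipschitz. Compose $G-R$ with the projection onto $\Omega$ to obtain a bounded $\delta$-Lipschitz map $N=(N_u,N_c)$ on $\mathbb R^d$. For bounded $\epsilon$-Lipschitz $g:\mathbb R^{d-j}\to\mathbb R^j$, define

$$\mathcal Tg(y)=R_u^{-1}\big[g\big(R_cy+N_c(g(y),y)\big)-N_u(g(y),y)\big].$$

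The function $\mathcal Tg$ is bounded and has Lipschitz constant at most $(\epsilon(1+2\delta)+2\delta)/r$. The map $\mathcal T$ is $(1+2\delta)/r$-Lipschitz in the supremum norm. For small $\delta$ it therefore has a fixed point $g$, whose graph is mapped into itself by $R+N$.

Let $\chi(x,y)=x-g(y)$. Comparing the images of $(x,y)$ and $(g(y),y)$ under $R+N$ gives, for small $\delta$,

$$\|\chi(G(\theta))\|\ge(r-2\delta)\|\chi(\theta)\|\ge r'\|\chi(\theta)\|,\qquad\theta\in\Omega.\tag{6}$$

*Step 2: noise of arbitrary size.* Write $\xi=(\xi_u,\xi_c)$. For any $z$ and $s$,

$$\chi(z+s\xi)=\chi(z)+s(\xi_u+v),$$

where $v$ depends on the noise only through $\xi_c$, and $\|v\|\le\epsilon\|\xi_c\|$. For fixed $v$ and $\phi\ge0$, a Gaussian change of measure and Cauchy–Schwarz give

$$\mathbb E\phi(\xi_u+v)\le(\mathbb E\phi(\xi_u)^2)^{1/2}e^{\|v\|^2/2}.$$

Also, $\mathbb Ee^{\epsilon^2\|\xi_c\|^2/2}\le(1-\epsilon^2)^{-d/2}$. Together with (6), these bounds yield

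$$\mathbb E\big[\|\chi(\theta_{t+1})\|^{-p}\mid\mathcal F_t\big]\le\beta\|\chi(\theta_t)\|^{-p}\quad\text{on }\{\theta_t\in\Omega\}.$$

By Lemma 1, $\chi(\theta_m)\ne0$ almost surely for $m\ge1$. Therefore

$$\mathbb P(\theta_m,\dots,\theta_{m+n}\in\Omega\mid\mathcal F_m)\le\beta^n\|\chi(\theta_m)\|^{-p}\sup_\Omega\|\chi\|^p,$$

which tends to zero as $n\to\infty$. So $0$ is repelling.

**Part (b).** Now let $x\in\mathbb R$ be the coordinate along a top eigenvector of $R$, with $y$, $R_c$, $\xi_u$ and $\xi_c$ defined accordingly. Let $c$ minimize $\psi$. Since $\log r_1+\psi(c)<0$, some $p\in(0,1)$ satisfies

$$\beta_0:=\max\{r_1^p\,\mathbb E|1+cZ|^p,\ r_2^p\}<1.$$

Use the policy $s(\theta)=cr_1|x|+\|U(\theta)\|/\sqrt\kappa$. The next iterate $\theta'$ differs from

$$\big(r_1x+cr_1|x|\xi_u,\ R_cy+cr_1|x|\xi_c\big)$$

by at most $(o(1)+\ell\|\xi\|/\sqrt\kappa)\|\theta\|$ as $\theta\to0$. For $\omega\in(0,1]$, the function $V=|x|^p+\omega\|y\|^p$ is subadditive and satisfies $\omega\|\theta\|^p\le V\le2\|\theta\|^p$. Hence

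$$\mathbb EV(\theta')\le\Big[\beta_0+\omega(cr_1\sqrt d)^p+\frac2\omega\big(o(1)+\ell\sqrt{d/\kappa}\big)^p\Big]V(\theta).$$

Choose $\omega$ small and then $\kappa$ large, and apply Lemma 3. ∎

### C. Proof of Theorem 2

The amplification mechanism is contained in the following lemma.

**Lemma 4.** Let $m=d-1$, $\rho\in(0,1)$ and $v,M>0$. Suppose that $b:=1-\rho^2-mv$ satisfies $0<b\le mv/(8M)$. For $z_t=(x_t,y_t)\in\mathbb R\times\mathbb R^m$, consider

$$z_{t+1}=(rx_t,\rho y_t)+\sqrt{\varepsilon^2x_t^2+v\|y_t\|^2}\;\xi_t,\qquad V(x,y)=\Big(x^2+\frac{2v}b\|y\|^2\Big)^{1/4}.\tag{7}$$

There are $n$ and $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $1\le r\le1+M\varepsilon^2$, then $\mathbb EV(z_n)\le\beta V(z_0)$ for some $\beta<1$ and all $z_0$.

*Proof.* Fix $n$ with $nM/2\ge1+5mv/(8b^2)$. By homogeneity and compactness, it suffices to prove $\mathbb EV(z_n)<V(z_0)$ for each $z_0\ne0$. The implied constants below do not depend on $\varepsilon$, $r$ or $z_0$.

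*Near the unstable axis.* By symmetry and scaling, take $z_0=(1,w)$, and let $h=\varepsilon+\|w\|\le1$. By induction, $x_t-1$ and $y_t$ have $L^3$ norm $O(h)$ for $t\le n$. Moreover, $\mathbb Ex_t=r^t$ and $\mathbb Ex_t^2=1+O(h^2)$. Thus $Y_t=\mathbb E\|y_t\|^2$ satisfies

$$Y_{t+1}=(1-b)Y_t+m\varepsilon^2+O(h^4).$$

It follows that $Y_n-Y_0\le-b\|w\|^2+m\varepsilon^2/b+O(h^4)$, and that

$$\mathbb E(x_n-1)^2\ge\operatorname{Var}x_n\ge v\sum_{t<n}Y_t=\frac vb\big(nm\varepsilon^2+Y_0-Y_n\big)+O(h^4).$$

On all of $\mathbb R^d$ we have

$$V(1+X,y)=1+\frac X2-\frac{X^2}8+\frac v{2b}\|y\|^2+O(|X|^3+\|y\|^3).$$

Consequently,

$$\begin{aligned}\mathbb EV(z_n)-V(z_0)&\le n\varepsilon^2\Big(\frac M2-\frac{mv}{8b}\Big)+\frac{5v}{8b}(Y_n-Y_0)+O(h^3)\\&\le-\varepsilon^2-\frac{5v}8\|w\|^2+O(h^3).\end{aligned}$$

For some $h_0>0$, this is negative whenever $0<\varepsilon\le h_0$ and $\|w\|\le h_0$.

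*Away from the axis.* Consider the compact set $\{V(z_0)=1,\ \|y_0\|\ge h_0|x_0|\}$. At $(\varepsilon,r)=(0,1)$,

$$\mathbb E[V(z_{t+1})^4\mid z_t]=V(z_t)^4-v\|y_t\|^2.$$

So $\mathbb EV(z_n)\le(1-v\|y_0\|^2)^{1/4}<1$, uniformly on this set. By continuity, the strict inequality persists for small $\varepsilon$. ∎

*Step 1: the objectives.* Fix numbers $\varsigma_1,\dots,\varsigma_K$ with mean $0$ and mean square $1$, and put $M=2\kappa$. For small $\omega>0$, let

$$v=\frac{(1-\rho)^2+\omega^2}\kappa.$$

Then $b=1-\rho^2-mv$ is negative at $\rho=1$ and positive at $\rho=1-\omega$. Choose $\rho\in(1-\omega,1)$ with $0<b\le m\omega^2/(8M\kappa)$, so that Lemma 4 applies.

Next, take $\mu\in(0,\omega]$ small and set

$$r=1+2\mu^2,\qquad\varepsilon^2=(\mu^2+4\mu^4)/\kappa.$$

Then $\varepsilon\le\varepsilon_0$ and $r\le1+M\varepsilon^2$. Define

$$\alpha_k=\frac\lambda{r+\mu\varsigma_k}-\lambda,\qquad\gamma_k=\frac\lambda{\rho+\omega\varsigma_k}-\lambda.$$

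These numbers are $O(\omega)$. Their means satisfy $\bar\alpha=-\lambda\mu^2+O(\mu^3)<0$ and $\bar\gamma\ge\lambda/\rho-\lambda>0$. With $\phi(u)=\sqrt{1+u^2}-1$ and $W>0$, set

$$\begin{aligned}F(x,y)&=\frac{\bar\gamma}2(x^2+\|y\|^2)-(\bar\gamma-\bar\alpha)W^2\phi(x/W),\\f_k(x,y)&=F(x,y)+(\alpha_k-\bar\alpha)\phi(x)+(\gamma_k-\bar\gamma)\sum_{i=1}^m\phi(y_i).\end{aligned}$$

Since $|\phi'|,|\phi''|\le1$, both $\|\nabla^2f_k\|$ and $\|\nabla f_k-\nabla F\|$ are $O(\omega)$, uniformly in $W$. For small $\omega$, this gives Assumption 1 and $(1,H)$-LGD.

The function $F$ is coercive. Its stationary points have $y=0$ and either $x=0$ or $\sqrt{1+x^2/W^2}=1-\bar\alpha/\bar\gamma$. The Hessian at $0$ is $\operatorname{diag}(\bar\alpha,\bar\gamma I)$, and by symmetry the other two points are global minimizers. The gap $F(0)-\min F$ is proportional to $W^2$, so it exceeds $\Delta$ for large $W$. Finally, $\mathcal C=\{0\}$, because $\phi'$ vanishes only at $0$ and neither $\alpha_k$ nor $\gamma_k$ is constant in $k$.

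*Step 2: local attraction.* At the origin, $R_k=\operatorname{diag}(r+\mu\varsigma_k,(\rho+\omega\varsigma_k)I)$. Replacing $U$ by its linearization therefore turns RoCo-FL into (7).

The exact and linearized one-step maps fix $0$, are $C(1+\|\xi\|)$-Lipschitz, and differ by $o(\|\theta\|)(1+\|\xi\|)$. Run both from $\theta_0$ with the same noise. Dominated convergence gives $\mathbb EV(\theta_n-z_n)=o(V(\theta_0))$ as $\theta_0\to0$. Since $V$ is subadditive, Lemmas 4 and 3 show that $0$ is attracting.

*Step 3: global convergence.* We have $\nabla f_k(z)=\bar\gamma z+O(1)$. By (1), $u_k(\theta)=-\eta\theta+O(1)$, where $\eta=\bar\gamma/(\lambda+\bar\gamma)=O(\omega)$. Hence

$$\mathbb E[\|\theta_{t+1}\|^2\mid\theta_t]=\big((1-\eta)^2+d\eta^2/\kappa\big)\|\theta_t\|^2+O(1+\|\theta_t\|).$$

For small $\omega$, the leading coefficient is below $1$. So $\|\theta_t\|^2$ has drift at most $-1$ outside some closed ball $\Omega$, and the chain visits $\Omega$ infinitely often almost surely.

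Let $\pi(\theta)$ be the probability of converging to $0$ from $\theta$. Step 2 gives $\pi\ge\frac12$ on an open ball $\Omega_0$ about $0$. On the compact set $\Omega\setminus\Omega_0$, the noise level is continuous and positive. The probability of entering $\Omega_0$ in one step is therefore bounded below there, and $\inf_\Omega\pi>0$.

By Lévy's zero–one law, $\pi(\theta_t)$ converges almost surely to the indicator of convergence to $0$. The visits to $\Omega$ force this indicator to equal $1$. ∎

### D. Proof of Theorem 3

By Theorem 1 and (4), we only need to consider points of $\mathcal C$ with $r:=r_1>1\ge r_2$. Let $e_i$ be orthonormal eigenvectors of $R$. Let $D$ be the Jacobian of $U$ at the point, so $\Pi D=R-I$. Put

$$a=r-1,\qquad\varepsilon^2=\frac{\|De_1\|^2}\kappa,\qquad\Lambda=\frac1\kappa\sum_{i\ge2}\frac{\|De_i\|^2}{r-r_i},\qquad J=\log\frac{2\sqrt\kappa}a.$$

In both parts of the theorem, $a\le\ell\le1$ and $\kappa\ge2$, so $J\ge1$.

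**Lemma 5.** Let $c=\min\{1/144,\,1/(36C_0)\}$. Suppose that some $q\ge2$ satisfies

$$q\Lambda\le\tfrac14,\qquad\vartheta:=qJ\varepsilon^2/a\le c,\qquad(72\vartheta)^{q/2}\le ca.\tag{8}$$

Then the point is repelling for RoCo-FL.

*Proof.* Let $n=\lceil8J/a\rceil\le9J/a$. Then $qn\varepsilon^2\le9\vartheta$ and $q(n\varepsilon^2+\Lambda)\le\frac12$.

*Step 1: growth from the unstable axis.* Let $\Xi_0,\Xi_1,\dots$ be independent $d\times Kd$ matrices with independent standard Gaussian entries. Define

$$M_t=R+\kappa^{-1/2}\Xi_tD,\qquad z_t=M_t\cdots M_1e_1,\qquad X_t=r^{-t}\langle e_1,z_t\rangle.$$

Given the past, $X_{t+1}-X_t$ is centered Gaussian with variance $\sigma_t^2=r^{-2t-2}\|Dz_t\|^2/\kappa$. Put $S_t=\mathbb E\sigma_t^2$. The recursion

$$\mathbb E[z_{t+1}z_{t+1}^\top]=R\,\mathbb E[z_tz_t^\top]R+r^{2t+2}S_tI$$

gives, for $t\le n$,

$$S_t=\frac{\varepsilon^2}{r^2}+\sum_{l=0}^{t-1}S_{t-1-l}\sum_i\frac{\|De_i\|^2r_i^{2l}}{\kappa r^{2l+2}}\le\varepsilon^2+(n\varepsilon^2+\Lambda)\max_{j\le n}S_j.$$

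Hence $S_t\le2\varepsilon^2$. Let $\tilde X_t$ be defined like $X_t$, with $\kappa/q$ in place of $\kappa$. The same calculation gives $\mathbb E(\tilde X_t-1)^2\le2qn\varepsilon^2\le18\vartheta$.

We use Nelson's hypercontractive inequality [15]. For independent standard Gaussian vectors $Z,Z'$, let $T_\rho f(Z)=\mathbb E[f(\rho Z+\sqrt{1-\rho^2}Z')\mid Z]$. Then $\|T_\rho f\|_q\le\|f\|_2$ whenever $q\ge2$ and $\rho^2\le1/(q-1)$.

Since $\tilde X_t$ is affine in each $\Xi_j$ separately, $X_t=T_{1/\sqrt q}\tilde X_t$. Markov's inequality then gives $\mathbb P(|X_t|<\frac12)\le(72\vartheta)^{q/2}\le ca$. By Lemma 2(i) and $\varepsilon^2\le ca$,

$$\mathbb E\log\Big|\frac{X_{t+1}}{X_t}\Big|=\mathbb E\,\psi\Big(\frac{\sigma_t}{|X_t|}\Big)\ge-C_0(8\varepsilon^2+ca)\ge-\frac a4.$$

As $\log r\ge a/2$, we obtain

$$\mathbb E\log|r^nX_n|\ge na/4\ge2J.\tag{9}$$

*Step 2: growth from every direction.* On $\mathbb R^{Kd}$, consider

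$$\hat U_{t+1}=\hat U_t+D\big(\Pi\hat U_t+\kappa^{-1/2}\|\hat U_t\|\xi_t\big).\tag{10}$$

This chain has the same law as $\hat U_{t+1}=Q_t\hat U_t$, where $Q_t=I+D(\Pi+\kappa^{-1/2}\Xi_t)$. Note that $Q_tD=DM_t$.

If $\|\hat U_0\|=1$, then $Z=\langle e_1,\Xi_0\hat U_0\rangle$ is standard normal, and

$$\langle e_1,\Pi\hat U_{n+1}\rangle=W+\kappa^{-1/2}ar^nX_nZ$$

for a random variable $W$ such that $(W,X_n)$ is independent of $Z$. Anderson's inequality, $\mathbb E\log|Z|>-\log2$ and (9) give

$$\mathbb E\log\|\hat U_{n+1}\|\ge2J-J\ge1.\tag{11}$$

*Step 3: the nonlinear iteration.* As in Appendix B, extend $U$ from a small ball $\Omega$ to a map $\tilde U(\theta)=D\theta+N(\theta)$, where $N$ is $\delta$-Lipschitz and $\delta\le a/2$. Run RoCo-FL with $\tilde U$ from a point where $\tilde U\ne0$, and set $U_t=\tilde U(\theta_t)$.

The process $U_t$ obeys (10) up to an error of at most $\delta(1+\|\xi_t\|)\|U_t\|$. With the same noise and $\hat U_0=U_0$, it follows that

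$$\|U_{n+1}-\hat U_{n+1}\|\le C'\delta\|U_0\|\prod_{t\le n}(1+\|\xi_t\|),\tag{12}$$

where $C'$ does not depend on $\delta$ or on the starting point.

The function $\langle e_1,\Pi\tilde U\rangle$ increases at rate at least $a/2$ along $e_1$. Its zero set is therefore null, and for all $u>0$,

$$\mathbb P(\|U_{t+1}\|\le u\|U_t\|\mid\mathcal F_t)\le2\sqrt\kappa\,u/a.$$

Also, $\|U_{t+1}\|\le3(1+\|\xi_t\|)\|U_t\|$. Both bounds hold for $\hat U$ as well.

Hence $Y=\log(\|U_{n+1}\|/\|U_0\|)$ and its counterpart $\hat Y$ have $\mathbb Ee^{|Y|/2}$ and $\mathbb Ee^{|\hat Y|/2}$ bounded uniformly in $\delta$ and the starting point. Together with (12), this gives $\mathbb E|Y-\hat Y|\to0$ uniformly as $\delta\to0$. By (11), $\mathbb EY\ge\frac12$ for small $\delta$.

Inequality (5) now gives $\mathbb E\|U_{n+1}\|^{-p}\le\beta\|U_0\|^{-p}$ for some $p>0$ and $\beta<1$. Since $U$ is bounded on $\Omega$, iterating this bound shows that the modified chain leaves $\Omega$ almost surely. It agrees with RoCo-FL until then. By Lemma 1, RoCo-FL almost surely never hits the null set $\mathcal C\cap\Omega$. The Markov property completes the proof. ∎

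**Part (a).** Let $a_0=d\ell^2/\kappa$, so that $\varepsilon^2\le a_0$ and $\Lambda\le a_0/a$. If $a\ge a_0$, then $J\le3\log(\kappa\lambda/L)$.

Since $J\ge\max\{1,\log(1/a)\}$, taking $q=C_1J$ with a large absolute constant $C_1$ gives $2^{-q/2}\le ca$. Thus (8) holds whenever $a\ge C_2a_0\log^2(\kappa\lambda/L)$, for a large absolute constant $C_2$. Almost surely, no limit has such a value of $a$. The claim follows from $\nu_1\ge-\lambda a$, which is a consequence of (4), and from $\ell\le2L/\lambda$.

**Part (b).** Expanding $(B,0)$-LGD at a point of $\mathcal C$ gives $\frac1K\sum_k\|A_kv\|^2\le B^2\|Av\|^2$ for all $v$. Apply the identity $\lambda(I-R_k)=A_k-A_k(I-R_k)$ to $v$. Taking the root mean square and the mean over $k$ gives

$$\lambda\|Dv\|\le B\|Av\|+L\|Dv\|,\qquad\|Av\|\le\lambda\|(I-R)v\|+L\|Dv\|.$$

Since $\lambda\ge4BL$ and $\|D\|\le\ell$, we obtain

$$\|De_i\|\le\min\{2B|1-r_i|,\ 1/(3B)\}.$$

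Taking weighted geometric means of these two bounds gives $\Lambda\le1/(K^2\tau)$ and $\varepsilon^2\le4B^{3/2}a^{7/4}/\kappa$.

Take $q=4$. Since $J=O((\kappa/a^2)^{1/8})$, we have $\vartheta=O(B^{3/2}\kappa^{-7/8}\sqrt a)$ with an absolute constant. So (8) holds for every $a>0$ once $K^2\tau\ge CB^2$. This excludes strict saddles.

It remains to prove convergence. Write $g=\nabla F(\theta)$. Equation (1) and LGD give

$$\|U\|\le\frac{4B}{3\lambda}\|g\|,\qquad\|\lambda\Pi U+g\|\le L\|U\|\le\frac{\|g\|}3.$$

By smoothness and $K^2\tau\ge B^2$, the next iterate $\theta'$ satisfies

$$\mathbb EF(\theta')-F(\theta)\le\langle g,\Pi U\rangle+\frac L2\Big(\|\Pi U\|^2+\frac{\|U\|^2}{K^2\tau}\Big)\le-\frac2{9\lambda}\|g\|^2.$$

If $F$ is coercive, then $F(\theta_t)$ converges almost surely and the iterates are bounded. Moreover, $\sum_t\mathbb E\|\nabla F(\theta_t)\|^2$ and $\sum_t\mathbb E\|\theta_{t+1}-\theta_t\|^2$ are finite. The limit set is therefore a connected set of stationary points. These are isolated, so the iterates converge. The Hessian at the limit is nonsingular and has no negative eigenvalue, so the limit is a local minimizer. ∎

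## References

[1] Z. Shaban, N. Shah and R. Prasad, "Noise resilient over-the-air federated learning in heterogeneous wireless networks," arXiv:2503.19549.

[2] T. Sery, N. Shlezinger, K. Cohen and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, 2021.

[3] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith, "Federated optimization in heterogeneous networks," *MLSys*, 2020.

[4] Z. Zhang, G. Zhu, R. Wang, V. K. N. Lau and K. Huang, "Turning channel noise into an accelerator for over-the-air principal component analysis," arXiv:2104.10095.

[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.

[6] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.

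[7] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.

[8] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.

[9] S. Vlaski, E. Rizk and A. H. Sayed, "Second-order guarantees in federated learning," arXiv:2012.01474.

[10] J. Qiu, B. Ma, A. Milzarek and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[11] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[12] L. Ziyin, B. Li, T. Galanti and M. Ueda, "Type-II saddles and probabilistic stability of stochastic gradient descent," arXiv:2303.13093.

[13] M. Borkovec and C. Klüppelberg, "The tail of the stationary distribution of an autoregressive process with ARCH(1) errors," *Ann. Appl. Probab.*, 2001.

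[14] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[15] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.
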